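# Exact locality gaps of multi-swap local search for the k-facility location problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local search with swaps of at most $p$ facilities, applied after multiplying the opening costs by a suitable factor $\beta$, approximates the metric $k$-facility location problem within a bound that tends to $2+\sqrt3$ as $p$ grows (Zhang, 2007; Samei and Solis-Oba, 2015). We prove that the locality gap of the swap-only algorithm of Samei and Solis-Oba, and its approximation ratio from worst-case starting solutions, are exactly $\max\{3+\frac2p,\,3+\frac2\beta,\,1+\beta\}$. Thus $2+\sqrt3$ cannot be improved, and it is attained already for $p=3$. No fixed nonlinear transformation of the opening costs does better. For every $p$ and $\epsilon>0$ we also construct a single instance that has local optima costing at least $2+\sqrt3-\epsilon$ times the optimum for every $\beta$ and every number of open facilities. Finally, for $\beta\ge1$ we determine the locality gap between solutions of equal size as a function of the ratio $\rho$ of the largest to the smallest opening cost. For $\beta=1$ and $p\ge2$ it equals $3+\frac2p$ if and only if $\rho\le 2p+9+\frac{12}{p-1}$.

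**Mathematics Subject Classification.** 68W25, 68W40.

**Keywords and phrases.** Local search, locality gap, lower bound, $k$-facility location.

## 1. Introduction

An instance of the metric $k$-facility location problem consists of a set $F$ of facilities, a set $C$ of clients, opening costs $f_i\ge0$ for $i\in F$, and a positive integer $k\le|F|$. The distances $c_{uv}$ on $F\cup C$ are symmetric and satisfy the triangle inequality; distinct points may be at distance zero. A solution is a nonempty set $S$ of at most $k$ facilities, and its cost is

$$\mathrm{cost}(S)=f(S)+\mathrm{cost}_s(S),\qquad f(S)=\sum_{i\in S}f_i,\qquad \mathrm{cost}_s(S)=\sum_{j\in C}\min_{i\in S}c_{ji}.$$

We write $\mathrm{opt}$ for the minimum cost. When all opening costs are zero this is the $k$-median problem.

Jain and Vazirani [9] gave a 6-approximation algorithm for the problem, and Jain *et al.* [10] a 4-approximation algorithm. Devanur *et al.* [6] proved a bound of 5 for local search; see also [8]. Zhang [13] obtained $2+\sqrt3+\epsilon$ by local search with insertions, deletions and swaps of up to $p$ facilities. Samei and Solis-Oba [12] showed that swaps alone suffice if the search is repeated for each solution size. After scaling the opening costs by a factor $\beta$, a technique used by Charikar and Guha [3], their bound is

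$$2+\frac1p+\sqrt{3+\frac2p+\frac1{p^2}}.\tag{1.1}$$

Without scaling they gave examples whose ratio approaches 5, and they proved the bound $3+\frac2p$ when the opening costs differ by a factor less than $p+1$. The value $3+\frac2p$ is the locality gap for $k$-median, by Arya *et al.* [1]. We know of no larger lower bound that holds for every $\beta$.

Other methods give better approximation ratios. Charikar and Li [4] obtained 3.25 for $k$-facility location by rounding a linear program. For $k$-median, Cohen-Addad *et al.* [5] obtained $2.836+\epsilon$ using a local search whose objective involves second-nearest facilities. Ratios below 2 are now known for $k$-median (see [2]), and $1+\frac2e+\epsilon$ is claimed in [11]. Our results concern the power of the swap heuristic, not the approximability of the problem.

### 1.1. Contributions

We show that, for all $p\ge1$ and $\beta>0$, the locality gap and the worst-case approximation ratio of the algorithm of [12] are both equal to

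$$\max\Big\{3+\frac2p,\ 3+\frac2\beta,\ 1+\beta\Big\}$$

(Theorem 4.4). The table compares the result for the best $\beta$ with the earlier bounds.

| $p$ | 1 | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| Lower bound [1] | 5 | 4 | 3.667 | 3.2 | 3 |
| Upper bound [12] | 5 | 4.562 | 4.277 | 3.892 | $2+\sqrt3$ |
| Exact value | 5 | 4 | $2+\sqrt3$ | $2+\sqrt3$ | $2+\sqrt3$ |

So the limit $2+\sqrt3\approx3.732$ of (1.1) is reached with swaps of three facilities, and larger swaps gain nothing in the worst case.

The barrier survives two natural changes to the algorithm. One may replace $\beta f_i$ by $g(f_i)$ for any function $g$ fixed in advance (Theorem 4.5). Or one may run the algorithm for every $\beta$ and keep the best result (Theorem 5.3). The second statement needs a single instance that is bad for all scaling factors and all solution sizes. That instance is also bad for the neighbourhood of [13].

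We then consider opening costs that differ by a factor of at most $\rho$, and find the exact locality gap for all $p$, all $\rho$ and all $\beta\ge1$ (Theorem 4.6). In particular, for $p\geq 2$ the condition $\rho<p+1$ of [12] can be relaxed to $\rho\le2p+9+\frac{12}{p-1}$, and no further (Corollary 4.7). As in [12], this gap compares solutions of the same size. For finite $\rho$ it is an upper bound on the approximation ratio of the algorithm that tries all sizes, and we do not claim that the two are equal.

### 1.2. Organization of the paper

Section 2 describes the algorithm and the measures of its quality. Section 3 proves the upper bounds, and Section 4 gives matching examples. Section 5 constructs the instance that is bad for all scaling factors.

## 2. Local search with multiple swaps and modified costs

Fix an integer $p\ge1$. A *swap* $\langle A,B\rangle$ replaces $S$ by $(S\setminus A)\cup B$, where $A\subseteq S$, $B\subseteq F\setminus S$ and $|A|=|B|\le p$.

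A *price function* is a map $g:[0,\infty)\to\mathbb R$. Adding a constant to $g$ has no effect on swaps, so we assume $g(0)=0$. Let

$$\mathrm{cost}_g(S)=\sum_{i\in S}g(f_i)+\mathrm{cost}_s(S).$$

*Scaling by $\beta$* is the case $g(f)=\beta f$, and then we write $\mathrm{cost}_\beta$. A *local optimum* is a solution whose $\mathrm{cost}_g$ is not decreased by any swap. The following is the algorithm of [12], run with prices $g$.

**Algorithm 1.**

1. For each $i=1,\dots,k$, start from an arbitrary set of $i$ facilities and apply swaps that decrease $\mathrm{cost}_g$ until a local optimum $S_i$ is reached.
2. Return a set $S_i$ for which the original cost, $\mathrm{cost}(S_i)$, is smallest.

The *approximation ratio* is the worst ratio of the returned cost to $\mathrm{opt}$, over all instances and starting sets. The *locality gap* is the least $\alpha$ such that $\mathrm{cost}(S)\le\alpha\,\mathrm{cost}(S^*)$ whenever $S$ is a local optimum and $|S^*|=|S|$. Since the algorithm tries the size of an optimal solution, the approximation ratio is at most the locality gap.

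One expensive local optimum does not bound the approximation ratio from below, because the algorithm may succeed at another size. We call an instance with $\mathrm{opt}>0$ *$\alpha$-bad* for $g$ if, for every $i=1,\dots,k$, it has a local optimum of size $i$ and cost at least $\alpha\cdot\mathrm{opt}$. Such an instance shows that the approximation ratio is at least $\alpha$.

An instance has *spread at most $\rho$* if its opening costs lie in $[\mu,\rho\mu]$ for some $\mu>0$. We write $\Gamma(p,\beta,\rho)$ for the locality gap on these instances under scaling by $\beta$. Throughout, $x^+=\max\{x,0\}$.

## 3. Upper bounds for the locality gap

Let $S$ be a local optimum for $\mathrm{cost}_\beta$, where $\beta>0$, and let $|S^*|=|S|$. Client $j$ is served by $\sigma(j)\in S$ at cost $s_j$, and by $\sigma^*(j)\in S^*$ at cost $o_j$. Put $\delta_j=(s_j-o_j)^+$. For $A\subseteq S$ and $B\subseteq S^*$, let $N(A)=\sigma^{-1}(A)$ and $N^*(B)=(\sigma^*)^{-1}(B)$.

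The proof of (1.1) bounds the opening cost and the service cost separately. We instead use one weighted family of swaps, whose weights can be adapted to $\beta$ and $\rho$.

### 3.1. Grouping

We use the groups of Gupta and Tangwongsan [8]. For $o\in S^*$ let $\pi(o)$ be a facility of $S$ nearest to $o$, with $\pi(o)=o$ if $o\in S$. Each $b$ in the image of $\pi$ defines a *group* $(A,B)$, where

$$B=\pi^{-1}(b),\qquad q=|B|,\qquad A=\{b\}\cup G,$$

and $G$ consists of $q-1$ facilities of $S$ outside the image of $\pi$. Since $|S|=|S^*|$, the sets $G$ can be chosen so that the sets $A$ partition $S$. Note that $B\cap S\subseteq\{b\}$. A group is *simple* if $q\le p$ or $b\in S^*$, and *large* otherwise.

For each group define

$$\Delta=\sum_{j\in N^*(B)}\delta_j,\qquad U=\sum_{j\in N(A)}o_j.$$

To prove $\mathrm{cost}(S)\le\alpha\,\mathrm{cost}(S^*)$ it suffices to show that every group satisfies

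$$f(A)+\Delta\le\alpha f(B)+(\alpha-1)U.\tag{3.1}$$

Indeed, we can then sum over the groups and use $\delta_j\ge s_j-o_j$.

### 3.2. Analysing the swaps

Call client $j$ *safe* in a swap if afterwards some open facility is at least as close to $\sigma^*(j)$ as $\sigma(j)$ is. This holds if any of $\sigma(j)$, $\sigma^*(j)$, $\pi(\sigma^*(j))$ is open after the swap. In particular, all clients are safe in a swap that closes only facilities of $G$. The next lemma is a form of the reassignment bound of [8]; square brackets denote indicators.

**Lemma 3.1.** *In a swap, the service cost of a safe client $j$ increases by at most*

$$2o_j\,[\text{the swap closes }\sigma(j)]-\delta_j\,[\text{the swap opens }\sigma^*(j)].$$

*Proof.* If $\sigma(j)$ stays open, the client can remain there, and it saves at least $\delta_j$ if $\sigma^*(j)$ is opened. Suppose $\sigma(j)$ is closed. If $\sigma^*(j)$ is opened, the increase is at most $o_j-s_j\le 2o_j-\delta_j$. Otherwise safety gives an open facility within distance $o_j+c_{\sigma^*(j)\sigma(j)}\le2o_j+s_j$ of $j$. ∎

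#### 3.2.1. Simple groups

**Lemma 3.2.** *A simple group satisfies $\Delta\le\beta(f(B)-f(A))+2U$.*

*Proof.* If $b\notin S^*$, then $\langle A,B\rangle$ is a swap. Every client is safe in it, since either $\sigma^*(j)\in B$ or $\pi(\sigma^*(j))\notin A$. The claim follows from Lemma 3.1 and local optimality.

If $b\in S^*$, then $b\in B$. Match $G$ with $B\setminus\{b\}$ and add the inequalities given by these $q-1$ single swaps. The cost $f_b$ cancels in $f(B)-f(A)$, and $\delta_j=0$ when $\sigma^*(j)=b$, so the claim follows again. ∎

#### 3.2.2. Large groups

Put $\theta=(q-p)/q$. A swap that closes $b$ can open only $p$ facilities of $B$. The following lemma chooses them.

**Lemma 3.3.** *Let $n_o,d_o\ge0$ for $o\in B$. There are a set $T\subseteq B$ of size $p$ and an element $t\in T$ such that*

$$d_t\sum_{o\in B\setminus T}n_o\le\theta\sum_{o\in B}n_od_o.$$

*Proof.* If at most one $n_o$ is positive, we can make the left side zero. Otherwise normalize so that $\sum_o n_o=1$; then every $n_o<1$. Let $t$ minimize $d_t(1-n_t)$. By convexity of $u/(1-u)$,

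$$\sum_{o\in B}n_od_o\ge d_t(1-n_t)\sum_{o\in B}\frac{n_o}{1-n_o}\ge d_t(1-n_t)\frac q{q-1}.$$

Let $T$ consist of $t$ and the $p-1$ other elements with largest $n_o$. Then $\sum_{o\notin T}n_o\le(1-n_t)\frac{q-p}{q-1}$, and the claim follows. ∎

As in [12], we use a core swap to close $b$, and single swaps to cancel the positive multiples of $s_j$ that it creates. Our core is chosen differently, so that only clients of $b$ can be unsafe.

**Lemma 3.4.** *For a large group and any $x\ge0$, let*

$$y=\max\{x,\,1+\theta x\},\qquad z=\frac{qy-x}{q-1}.$$

*Then $z\ge y\ge\max\{x,1\}$ and*

$$\Delta\le\beta\big(yf(B)-xf_b-zf(G)\big)+2zU.\tag{3.2}$$

*Proof.* The first claim follows from $z-y=(y-x)/(q-1)$.

Let $J=N(\{b\})\cap N^*(B)$. Apply Lemma 3.3 with $d_o=c_{bo}$ and $n_o=|\{j\in J:\sigma^*(j)=o\}|$. By the triangle inequality,

$$c_{bt}\cdot|\{j\in J:\sigma^*(j)\notin T\}|\le\theta\sum_{j\in J}(o_j+s_j).\tag{3.3}$$

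For each $o\in B\setminus T$, mark one facility of $G$ nearest to $o$. At least $(q-1)-(q-p)=p-1$ facilities of $G$ remain unmarked. Let $G'$ consist of $p-1$ of them. The *core swap* is $\langle\{b\}\cup G',T\rangle$.

Every client $j\notin J$ is safe in the core swap. This is clear unless $\sigma(j)$ is closed and $\sigma^*(j)\in B\setminus T$. In that case $\sigma(j)\in G$, and the facility marked for $\sigma^*(j)$ shows that $j$ is safe.

Give the core swap weight $x$. Give nonnegative weights to the single swaps between $G$ and $B$ so that, counting the core swap, every facility of $B$ is opened with total weight $y$ and every facility of $G$ is closed with total weight $z$. This is possible because the remaining requirements are nonnegative and have the same sum on both sides:

$$qy-px=(q-1)z-(p-1)x.$$

The weighted sum of the changes in $\mathrm{cost}_\beta$ is nonnegative. The opening costs contribute $\beta(yf(B)-xf_b-zf(G))$ to it. By Lemma 3.1, a client $j\notin J$ contributes at most

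$$2zo_j\,[j\in N(A)]-\delta_j\,[j\in N^*(B)].$$

Send a client $j\in J$ to $\sigma^*(j)$ in every swap that opens this facility. Send it to $t$ in the core swap if $\sigma^*(j)\notin T$, at an extra cost of at most $c_{bt}$. In all other swaps leave it at $b$. By (3.3) and $\theta x\le y-1$, the clients of $J$ contribute at most

$$\sum_{j\in J}\big(y(o_j-s_j)+\theta x(o_j+s_j)\big)\le\sum_{j\in J}\big((2y-1)o_j-s_j\big)\le\sum_{j\in J}(2zo_j-\delta_j).$$

Adding the contributions proves (3.2). ∎

When $y=1+\theta x$, which is always the case for $x\le1$, we have

$$z=1+\frac{1+(q-p-1)x}{q-1}\le1+\max\Big\{\frac1p,\,x\Big\}.\tag{3.4}$$

The inequality holds because the fraction is an average of $1/p$ and $x$ with weights $p$ and $q-p-1$.

### 3.3. Arbitrary opening costs

**Theorem 3.5.** *For $p\ge1$ and $\beta>0$, the locality gap is at most $\alpha=\max\{3+\frac2p,3+\frac2\beta,1+\beta\}$.*

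*Proof.* For a simple group, multiply the inequality of Lemma 3.2 by $w=\max\{1,1/\beta\}$. Since $\Delta\ge0$ and $w\beta\ge1$, we get $f(A)+\Delta\le w\beta f(B)+2wU$, which implies (3.1).

For a large group, take $x=1/\beta$ in Lemma 3.4. Since $\beta z\ge\beta x=1$, we get $f(A)+\Delta\le\beta yf(B)+2zU$. Here $\beta y\le1+\beta$. Either $z=y=x$ or (3.4) applies, and in both cases $2z\le\alpha-1$. ∎

**Remark.** For $\beta\ge1$ the swaps in this proof have total weight at most $2k$. Suppose, as in [1], that the search accepts only swaps that reduce $\mathrm{cost}_\beta$ by more than an $\epsilon/k$ fraction. The same proof then gives $(1-2\beta\epsilon)\,\mathrm{cost}(S)\le\alpha\,\mathrm{cost}(S^*)$. With $p=3$ this yields the ratio $2+\sqrt3+O(\epsilon)$ in time polynomial in the input size and in $1/\epsilon$. To obtain this ratio from (1.1) one needs swaps of size $\Omega(1/\epsilon)$.

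### 3.4. Opening costs with bounded spread

Write $R=\rho-1$ and define

$$\Phi_q=\frac{2(q-p-1)(q+R)+(3q-1)\beta R}{2(q-p-1)q+(q-1)\beta R},\qquad \Psi_q=\frac{(q-p)(q+R)+q\beta R}{(q-p)q+qR},$$

$$\alpha(p,\beta,\rho)=\max\Big\{3+\frac2p,\ \sup_{q\ge p+2}\Phi_q,\ \sup_{q\ge p+1}\Psi_q\Big\},\tag{3.5}$$

where $q$ ranges over the integers.

**Theorem 3.6.** *For $p\ge1$, $\beta\ge1$ and $1\le\rho<\infty$, we have $\Gamma(p,\beta,\rho)\le\alpha(p,\beta,\rho)$.*

*Proof.* Write $\alpha=\alpha(p,\beta,\rho)$. Multiply all costs and distances by a common factor so that the opening costs lie in $[1,1+R]$.

Suppose a group satisfies (3.2) for numbers $x,y,z$ with $qy=x+(q-1)z$ and $1\le z\le(\alpha-1)/2$. Then (3.1) holds provided that

$$(1-\beta x)f_b+(1-\beta z)f(G)+(\beta y-\alpha)f(B)\le0.$$

The left side equals $-(\alpha-1)q$ when all opening costs are 1, and $1-\beta z\le0$. It is therefore enough to have

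$$R(1-\beta x)^++qR(\beta y-\alpha)^+\le(\alpha-1)q.\tag{3.6}$$

We shall use the inequality $\alpha\ge\Psi_{p+1}$ in the equivalent form

$$\frac R{p+1}+R(\beta-\alpha)\le\alpha-1.\tag{3.7}$$

1. *The group is simple.* By Lemma 3.2 we may take $x=y=z=1$. Then (3.6) is trivial if $\beta\le\alpha$, and follows from (3.7) otherwise.

2. *The group is large and $R<(\alpha-1)q$.* Take $x=0$ in Lemma 3.4, so that $y=1$ and $z\le1+1/p$. If $\beta\le\alpha$, then (3.6) follows from the assumption on $R$. Otherwise it follows from (3.7) and $q\ge p+1$.

3. *The group is large and $R\ge(\alpha-1)q$.* Take
$$x=\frac{R+q-\alpha q}{\beta R}\in[0,1/\beta].$$
If $q=p+1$, then $1+2z=3+2/p\le\alpha$. If $q\ge p+2$, then by (3.4) the condition $1+2z\le\alpha$ reads
$$(3q-1)\beta R+2(q-p-1)(R+q-\alpha q)\le\alpha(q-1)\beta R,$$
which is $\Phi_q\le\alpha$. The condition $\beta y\le\alpha$ reads
$$q\beta R+(q-p)(R+q-\alpha q)\le\alpha qR,$$
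which is $\Psi_q\le\alpha$. So the left side of (3.6) is $R(1-\beta x)=(\alpha-1)q$. ∎

## 4. Tight examples

Stars and bipartite gadgets are standard ingredients of locality gap examples; see [1, 7, 12]. We arrange them so that bad local optima can be obtained at every size. To check local optimality we charge a common amount $\lambda$ for each open facility, as in the Lagrangian relaxation of [9].

### 4.1. Joining pieces

A *piece* is a metric space of facilities with opening costs and at least one client. We *join* pieces by placing points of different pieces at a distance $D$ that exceeds all their diameters.

A solution is *complete* if it opens a facility in every piece. Its cost is then the sum of its costs in the pieces, and does not depend on $D$. An incomplete solution has service cost at least $D$. We take $D$ so large that every incomplete solution is more expensive than every complete one, in both $\mathrm{cost}$ and $\mathrm{cost}_g$. One value of $D$ does this for all scaling factors in a bounded interval.

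A nonempty set $X$ of facilities in a piece is *$\lambda$-stable* if, within that piece, $\mathrm{cost}_g(X)+\lambda|X|$ cannot be decreased by closing at most $p$ facilities and opening at most $p$, leaving at least one open. The two numbers need not be equal, and $\lambda$ may be negative.

**Lemma 4.1.** *A solution $S$ that consists of one $\lambda$-stable set in each piece is a local optimum. If $\lambda\ge0$, then no operation that closes $u\le p$ facilities and opens at most $u$ facilities decreases $\mathrm{cost}_g(S)$.*

*Proof.* Let $S'$ be the new solution. We may assume it is complete. Summing over the pieces gives $\mathrm{cost}_g(S')\ge\mathrm{cost}_g(S)+\lambda(|S|-|S'|)$. ∎

A *grid* with parameters $\varphi_0,\gamma\ge0$ is a piece with $m\ge p$ row facilities and $p$ column facilities, each of opening cost $\varphi_0$. For every pair of a row and a column there is a client, joined to both by edges of length $\gamma/p$. Distances are shortest-path distances, so the client is at distance $3\gamma/p$ from the other facilities of the grid.

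For an integer $W\ge1$ let $M=\lfloor\log_2W\rfloor+1$. A *bank of capacity $W$* consists of $M$ grids with the same parameters and with $p+w_1,\dots,p+w_M$ rows, where $w_r=2^{r-1}$ for $r<M$ and $w_M=W-2^{M-1}+1$. The subset sums of the $w_r$ are exactly $0,1,\dots,W$.

**Lemma 4.2.** *Let $\lambda=2\gamma-g(\varphi_0)$. For each integer $w\in[0,W]$ one can choose a $\lambda$-stable set in every grid of the bank, with $pM+w$ facilities in total and total service cost $(W+pM)\gamma$. No solution serves the clients of the bank more cheaply.*

*Proof.* In a grid, the set of all rows and the set of all columns both have service cost $m\gamma$, the least possible. Starting from either set, close $u\le p$ facilities and open $t\le p$ of the other kind. At least $u(p-t)$ clients are left with neither their row nor their column. So $\mathrm{cost}_g(X)+\lambda|X|$ increases by at least

$$\frac{2\gamma}p\,u(p-t)+2\gamma(t-u)=2\gamma t\Big(1-\frac up\Big)\ge0.$$

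Both sets are therefore $\lambda$-stable. Use the rows in a set of grids whose numbers $w_r$ sum to $w$, and the columns in the others. ∎

### 4.2. Stars

**Lemma 4.3.** *Let $q>p$ be an integer, and let $\varphi_0,\varphi_1,\varphi_2,\gamma\ge0$ with $\varphi_1+\gamma>0$. Put $\lambda=2\gamma-g(\varphi_0)$ and $d=g(\varphi_1)+\lambda$. Suppose that*

$$d\ge0\qquad\text{and}\qquad g(\varphi_2)+\lambda\le(q-p)d.\tag{4.1}$$

*Then for every $\alpha$ smaller than*

$$\frac{\varphi_2+qd+(q-1)(\varphi_0+\gamma)}{q\varphi_1+(q-1)\gamma}\tag{4.2}$$

*there is an instance with opening costs in $\{\varphi_0,\varphi_1,\varphi_2\}$ that has a local optimum $S$ and a solution $S^*$, both of size $k$, with $\mathrm{cost}(S)\ge\alpha\,\mathrm{cost}(S^*)$ and $\mathrm{cost}(S^*)>0$. If $\varphi_0=0$ and $d>0$, the instance can be taken to be $\alpha$-bad.*

*Proof.* A *star* has a centre facility of cost $\varphi_2$, joined by edges of length $d$ to $q$ leaf facilities of cost $\varphi_1$. There is one client at each leaf.

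The centre alone is $\lambda$-stable. Opening leaves while keeping the centre does not change $\mathrm{cost}_g(X)+\lambda|X|$. Replacing the centre by $t$ leaves, where $1\le t\le p$, changes it by $(q-t)d-g(\varphi_2)-\lambda\ge0$.

Join $n$ stars and a bank of capacity $W=n(q-1)$, and let $k=nq+pM$. Let $S$ consist of all centres and rows, and $S^*$ of all leaves and columns. Both have size $k$, and $S$ is a local optimum by Lemmas 4.1 and 4.2. Since $M=O(\log n)$,

$$\mathrm{cost}(S)=n\big(\varphi_2+qd+(q-1)(\varphi_0+\gamma)\big)+O(\log n),$$

$$\mathrm{cost}(S^*)=n\big(q\varphi_1+(q-1)\gamma\big)+O(\log n).$$

Taking $n$ large proves the first claim.

Now let $\varphi_0=0$ and $d>0$. Then $0<\mathrm{opt}\le\mathrm{cost}(S^*)$, and it suffices to find a local optimum of each size $i\le k$ with cost at least $\mathrm{cost}(S)-O(\log n)$.

If $i\ge n+pM$, open all centres and apply Lemma 4.2 with $w=i-n-pM$. This local optimum has the same cost as $S$.

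If $i<n+pM$, let $X$ minimize $\mathrm{cost}_g$ among the sets of size $i$, and subject to this have as many centres as possible. It is a local optimum. If $X$ is incomplete, it costs more than $S$. Otherwise at least $n-pM$ stars contain exactly one facility of $X$. That facility is the centre, since by stability replacing a lone leaf by the centre does not increase $\mathrm{cost}_g$. Hence

$$\mathrm{cost}(X)\ge(n-pM)(\varphi_2+qd)+W\gamma=\mathrm{cost}(S)-O(\log n).\qquad∎$$

### 4.3. Arbitrary opening costs

We apply Lemma 4.3 with $\varphi_0=0$ in three ways. Condition (4.1) holds in each.

(a) For any $g$, take $\gamma=1$, $\varphi_1=\varphi_2=0$ and $q=p+1$. Then $d=\lambda=2$, and (4.2) equals $3+2/p$.

(b) Suppose $0<\beta<\infty$ and $g(f)\le\beta f$ for all $f$. Take $\gamma=1$, $\varphi_1=0$ and $\varphi_2=2(q-p-1)/\beta$. Then $d=\lambda=2$, and (4.2) tends to $3+2/\beta$ as $q\to\infty$. For $\beta=1$ it equals $5-2\frac{p-1}{q-1}$, the ratio of the example in [12].

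(c) Suppose $\beta=\sup_{f>0}g(f)/f$ lies in $(0,\infty]$. Take $\gamma=0$ and any $\varphi_1$ with $g(\varphi_1)>0$, so that $\lambda=0$ and $d=g(\varphi_1)$. Take $\varphi_2=(q-p)d/\beta$, read as 0 if $\beta=\infty$. As $q\to\infty$, (4.2) tends to $(1+1/\beta)\,g(\varphi_1)/\varphi_1$. The supremum of this over $\varphi_1$ is $1+\beta$.

For $g(f)=\beta f$, these three examples and Theorem 3.5 give the following.

**Theorem 4.4.** *For every $p\ge1$ and $\beta>0$, the locality gap and the approximation ratio of Algorithm 1 with scaling by $\beta$ are both equal to*

$$\max\Big\{3+\frac2p,\ 3+\frac2\beta,\ 1+\beta\Big\}.$$

**Theorem 4.5.** *For every $p\ge1$ and every price function $g$ that does not depend on the instance, Algorithm 1 has approximation ratio at least $\max\{3+\frac2p,\,2+\sqrt3\}$. Equality holds for $g(f)=(1+\sqrt3)f$.*

*Proof.* Example (a) gives $3+2/p$. If $g(f)\le(1+\sqrt3)f$ for all $f$, example (b) gives $3+2/(1+\sqrt3)=2+\sqrt3$. Otherwise example (c) gives more than $2+\sqrt3$. The last claim is a case of Theorem 4.4. ∎

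### 4.4. Opening costs with bounded spread

**Theorem 4.6.** *For $p\ge1$, $\beta\ge1$ and $1\le\rho<\infty$, the locality gap $\Gamma(p,\beta,\rho)$ is equal to the value $\alpha(p,\beta,\rho)$ in (3.5).*

*Proof.* The upper bound is Theorem 3.6. For the lower bound apply Lemma 4.3 with $g(f)=\beta f$, $\varphi_0=1$ and the parameters below. In each row the opening costs lie in $[1,\rho]$, and the second inequality of (4.1) is an equality.

| $q$ | $\varphi_1$ | $\varphi_2$ | $\gamma$ | $d$ | Value of (4.2) |
|---|---|---|---|---|---|
| $p+1$ | $1$ | $1$ | $\to\infty$ | $2\gamma$ | $\to3+\frac2p$ |
| $\ge p+2$ | $1$ | $1+R$ | $\frac{\beta R}{2(q-p-1)}$ | $2\gamma$ | $\Phi_q$ |
| $\ge p+1$ | $1+\frac R{q-p}$ | $1+R$ | $0$ | $\frac{\beta R}{q-p}$ | $\Psi_q$ |

The three rows give the three terms of (3.5). ∎

**Corollary 4.7.** *For $p\ge2$, the unscaled locality gap $\Gamma(p,1,\rho)$ equals $3+\frac2p$ if and only if $\rho\le2p+9+\frac{12}{p-1}$.*

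*Proof.* For $\beta=1$ we have $\Psi_q\le2$. Clear denominators in $\Phi_q\le3+2/p$, use the identity

$$\Big(3+\frac2p\Big)(q-1)-(3q-1)=\frac{2(q-p-1)}p,$$

and divide by $2(q-p-1)$. The inequality becomes $R(p-1)\le2(p+1)q$. It is most restrictive at $q=p+2$, where it is the stated bound on $\rho=1+R$. ∎

## 5. One example for all scalings of the costs

The examples of Section 4 depend on $\beta$, so they leave open whether a good factor can be chosen for each instance. We rule this out with a tree that has one level for each short interval of values of $\beta$. The facilities of that level form a stable set throughout the interval, and all the levels are expensive.

### 5.1. The instance

Let $a=2-\sqrt3$. Then $\frac14<a<\frac27$ and $\sqrt{2a}=\sqrt3-1$. Let $1/\eta\ge2$ be an integer, and put $L=7/\eta+1$ and $\Lambda=28/\eta$. Define

$$t_\ell=(\ell-1)\eta,\qquad d_\ell=2+at_\ell\qquad(1\le\ell\le L),\qquad t_{L+1}=\Lambda,$$

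$$\kappa_\ell=a+\frac{2(1-\eta)}{t_{\ell+1}}\quad(1\le\ell<L),\qquad\kappa_L=\frac1\Lambda,\qquad\kappa_0=a,\qquad d_0=0.$$

For $1\le\ell\le L$ we have

$$2\le d_\ell\le4,\qquad t_{\ell+1}\kappa_\ell\le d_\ell-\eta,\qquad d_\ell+\kappa_\ell\ge(1-\eta)(2+\sqrt3).\tag{5.1}$$

The first claim, and the case $\ell=L$, follow from $d_L=2+7a\in(3.75,4)$. For $\ell<L$ write $t=t_{\ell+1}$. Then $t\kappa_\ell=d_\ell-(2-a)\eta$, and

$$d_\ell+\kappa_\ell=2+at+(1-\eta)\Big(a+\frac2t\Big)\ge(1-\eta)\big(2+a+2\sqrt{2a}\big)=(1-\eta)(2+\sqrt3).$$

Let $q$ be an integer, $n=q^L$ and $M=\lfloor\log_2n\rfloor+1$. Take $q$ so large that

$$q\eta\ge4p+8,\qquad q\kappa_h\ge p\kappa_\ell\ \text{ for all }h,\ell,\qquad \frac nq+pM\le\eta n.\tag{5.2}$$

Consider the complete $q$-ary tree with its $n$ leaves at level 0 and its root at level $L$. Let $V_\ell$ be the set of vertices at level $\ell$. Each vertex of $V_\ell$ is a facility of opening cost $\kappa_\ell q^\ell$, and there is one client at each leaf.

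The distances are shortest-path distances in the graph that joins each vertex of $V_\ell$, for $\ell\ge1$, directly to every leaf below it by an edge of length $d_\ell$. This graph has no other edges. Counting a leaf as its own ancestor, we have two facts.

I. A client is at distance $d_\ell$ from its ancestor at level $\ell$.

II. If $v$ is not an ancestor of client $j$, and their lowest common ancestor has level $h$, then $c_{jv}\ge2d_h\ge4$.

Fact I holds because all edges at a vertex of level $\ell\ge1$ have length $d_\ell$. For Fact II, a path from $j$ to $v$ must leave the subtree rooted at the ancestor of $j$ at level $h-1$. It can do so only through an ancestor of $j$ at level at least $h$, and it uses two edges at that vertex.

Join this piece to a bank of capacity $n$ with $\varphi_0=0$ and $\gamma=1$, choosing $D\ge4$ suitably for all $\beta\in(0,\Lambda]$. Let $k=n+pM$. Opening all leaves and all columns shows that

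$$\mathrm{opt}\le an+n+pM\le(1+a+\eta)n.\tag{5.3}$$

### 5.2. Bounding the cost

**Lemma 5.1.** *Every solution that contains at most $\eta n$ leaves costs at least $\big(1+(1-\eta)^2(2+\sqrt3)\big)n$.*

*Proof.* The clients of the bank pay at least $n$ in total. Divide the opening cost of each open tree vertex equally among the clients below it. Consider a tree client whose leaf is closed; there are at least $(1-\eta)n$ of them. If it is served by an ancestor at level $\ell\ge1$, it pays at least $d_\ell+\kappa_\ell$. Otherwise it pays at least 4. Now use (5.1). ∎

### 5.3. Finding the local optima

**Lemma 5.2.** *If $1\le\ell\le L$ and $t_\ell\le\beta\le t_{\ell+1}$, then $V_\ell$ is 2-stable under scaling by $\beta$.*

*Proof.* With $V_\ell$ open, every tree client pays $d_\ell$. Close a set $A\subseteq V_\ell$ and open a set $B$, where $|A|,|B|\le p$. Let $B^-$ and $B^+$ be the vertices of $B$ below and above level $\ell$.

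Since $d_\ell\le4$, Facts I and II show that a client can gain only by moving to an ancestor in $B^-$. The total gain due to $v\in B^-$ is at most $\beta f_v+2$. Indeed, for a leaf the gain is at most $d_\ell\le\beta a+2$. For a vertex at level $h$ with $1\le h<\ell$, it is at most

$$q^h(d_\ell-d_h)\le q^hat_\ell\le\beta\kappa_hq^h.$$

So the charges for opening $B^-$ cover all gains of clients. It remains to cover the amount $|A|(\beta\kappa_\ell q^\ell+2)$ saved by closing $A$.

Each $u\in A$ has at least $q-p$ children whose subtrees contain no vertex of $B$. Call the clients in these subtrees *stranded*. There are at least $(q-p)q^{\ell-1}$ of them below $u$. By Fact II, a stranded client either moves to an ancestor in $B^+$ or pays at least $2d_\ell$.

If $B^+=\emptyset$, the stranded clients below $u$ lose at least

$$(q-p)q^{\ell-1}d_\ell=q^\ell(d_\ell-\eta)+q^{\ell-1}(q\eta-pd_\ell)\ge\beta\kappa_\ell q^\ell+2,$$

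by (5.1) and (5.2). This covers the saving.

If $B^+\ne\emptyset$, then $\ell<L$, and each stranded client loses at least $\min\{d_\ell,d_{\ell+1}-d_\ell\}=a\eta$. The loss below each $u\in A$ is at least $(q-p)a\eta\ge2$. Moreover, a vertex of $B^+$ at level $h>\ell$ has price $\beta\kappa_hq^h\ge p\beta\kappa_\ell q^\ell$ by (5.2). Together these cover the saving. ∎

**Theorem 5.3.** *For every $p\ge1$ and $\epsilon>0$ there is one instance that is $(2+\sqrt3-\epsilon)$-bad for scaling by every $\beta>0$.*

*For every $\beta>0$ the same instance also has a solution of cost at least $(2+\sqrt3-\epsilon)\,\mathrm{opt}$ whose $\mathrm{cost}_\beta$ is not decreased by any feasible operation that closes at most $p$ facilities and opens at most $p$.*

*Proof.* By Lemma 5.1 and (5.3), a solution with at most $\eta n$ leaves costs at least

$$\frac{1+(1-\eta)^2(2+\sqrt3)}{1+a+\eta}\cdot\mathrm{opt}.$$

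As $\eta\to0$ the fraction tends to $(3+\sqrt3)/(3-\sqrt3)=2+\sqrt3$. Fix $\eta$ so that it is at least $2+\sqrt3-\epsilon$. It now suffices to find, for each $\beta$ and each $i\le k$, a local optimum of size $i$ with at most $\eta n$ leaves.

If $i\le\eta n$, any local optimum of size $i$ will do. Let $\eta n<i\le k$. For $1\le\ell\le L$ the number $w=i-|V_\ell|-pM$ lies in $[0,n]$, by (5.2). So Lemma 4.2 extends $V_\ell$ by 2-stable sets in the bank to a solution $Y_{\ell,i}$ of size $i$.

If $\beta\le\Lambda$, choose $\ell$ with $t_\ell\le\beta\le t_{\ell+1}$. By Lemmas 4.1 and 5.2, $Y_{\ell,i}$ is a local optimum, and it contains no leaf.

If $\beta>\Lambda$, let $X$ minimize $\mathrm{cost}_\beta$ among all sets of size $i$. Then $X$ is a local optimum, and

$$\mathrm{cost}_\beta(X)\le\mathrm{cost}_\beta(Y_{L,i})\le\frac{\beta n}\Lambda+6n\le\frac{7\beta n}\Lambda=\frac{\beta\eta n}4.$$

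Each leaf has price $\beta a>\beta/4$, so $X$ has at most $\eta n$ leaves. This proves the first statement.

For the second statement, if $\beta\le\Lambda$ take $Y_{\ell,k}$ with $\ell$ as above. A feasible operation cannot increase its size, so Lemma 4.1 applies with $\lambda=2$. If $\beta>\Lambda$, take a minimizer of $\mathrm{cost}_\beta$ among all solutions, and compare it with $Y_{L,k}$ as before. ∎
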